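# Cauchy Sampling Attains the Asymptotically Optimal Worst-Case Gain of One-Shot Optimization under a Box Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-shot optimization, $\lambda$ points of $\mathbb R^d$ are evaluated in parallel. For the sphere function with a Gaussian optimum, Gaussian sampling with reduced variance improves on the center by a fraction of order $\log(\lambda)/d$. We determine what can be guaranteed when the objective is a random translate of an *arbitrary* measurable function on $\mathbb R^d$. A sample *gains* $\varepsilon$ if its best point is as good as the point a fraction $\varepsilon$ of the way from the center to the optimum.

If the optimum is uniform in $[-1,1]^d$ and $(\log d)^4\le\log\lambda=o(d)$, the optimal worst-case gain is $(2+o(1))\log(\lambda)/(d\log(d/\log\lambda))$. It is attained by independent Cauchy coordinates whose scale is $2/\pi$ times this gain. Isotropic Gaussian sampling, with any variance, guarantees only $O((\log(\lambda)/d)^{3/2})$. Over all log-concave priors, for budgets between a large constant and $e^d$, the optimal worst-case gain is $(\log(\lambda)/d)^{3/2}$ up to a factor $O(\sqrt{\log d})$.

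## 1 Introduction

Suppose that a black-box function $f:\mathbb R^d\to\mathbb R$ is to be minimized with a single batch of $\lambda$ evaluations, and that a prior distribution for its optimum $x^*$ is available. This happens in fully parallel hyperparameter search and in the initialization of population-based methods. From which distribution should the batch be drawn?

The prior itself is a poor choice. Cauwet et al. [6] proved that, for a Gaussian prior and a subexponential budget, it loses against the center point alone. Meunier, Doerr, Rapin and Teytaud [16] then found the right correction for the sphere function. Variance $\Theta(\log(\lambda)/d)$ reduces the regret of the center by a fraction $\Theta(\log(\lambda)/d)$, and no other variance does better. They left open the extension to wider families of functions.

This extension matters because the user of a black-box method does not know the function. Also, the usual prior in hyperparameter search is uniform on a box. We treat all objectives at once, and find that the box requires a different shape of search distribution.

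**Our Result for the Box.** Let $x^*$ be uniform in $[-1,1]^d$, let $(\log d)^4\le\log\lambda=o(d)$, and put
$$\varepsilon^*=\frac{2\log\lambda}{d\,\log(d/\log\lambda)}.\tag{1}$$
Independent Cauchy coordinates of scale $2\varepsilon^*/\pi$ gain $(1-o(1))\varepsilon^*$ on every randomly translated measurable objective. No convexity, smoothness or separability is needed. Conversely, there is a convex objective on which no design gains more than $(1+o(1))\varepsilon^*$, even if the design is tailored to it. On another convex objective, rescaled Gaussian, uniform and Latin hypercube designs gain only $O((\log(\lambda)/d)^{3/2})$.

**Our Result for Log-Concave Priors.** Let $\lambda$ lie between a large constant and $e^d$. For every isotropic log-concave prior, a rescaled Gaussian gains $\Omega((\log(\lambda)/d)^{3/2}/\sqrt{\log d})$ on every objective. Its standard deviation, rather than its variance, is about $\log(\lambda)/d$. The exponent $3/2$ cannot be improved by any design, even for norms.

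**Related Work.** Cauchy mutations have long been used to escape local optima [23]. Cauwet et al. [6] observed that Cauchy variants of recentered designs do well on real-world tasks, and motivated them by uncertainty about the parameter ranges. Our reason for using them applies even to a convex objective with an exactly known prior. Shrunken designs for the cube are studied in [17,19], and random quantizers for spherically symmetric priors in [18]. These works concern the Euclidean distance.

## 2 Problem Statement and Related Work

The objective is $f(x)=g(x^*-x)$, where $g:\mathbb R^d\to\mathbb R$ is a fixed Borel function and $x^*$ has a centered law $\mu$. We call $x^*$ the optimum, although our positive results do not need $g$ to be minimal at $0$. A *design* consists of points $x_1,\dots,x_\lambda\in\mathbb R^d$, deterministic or random, independent of $x^*$. We write $\|\cdot\|$ for the Euclidean norm.

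**The Gain of a Design.** We study the event
$$\mathcal G(g,\varepsilon)=\Big\{\min_{i\le\lambda}f(x_i)\le f(\varepsilon x^*)\Big\}=\Big\{\min_{i\le\lambda}g(x^*-x_i)\le g((1-\varepsilon)x^*)\Big\}.\tag{2}$$
It is invariant under strictly increasing transformations of $f$. If $g$ is convex and minimal at $0$, it implies that the simple regret is at most $1-\varepsilon$ times that of the center. For norms the two statements are equivalent. For $g=\|\cdot\|^2$, it is the criterion of [16] with $(1-\varepsilon)^2$ in place of $1-\varepsilon$.

In our positive results the design does not depend on $g$. In our negative results it may.

**Relation to Quantization.** A design is a codebook, and $g$ is a distortion measure. For a Gaussian prior, Shannon's test channel [20] writes $x^*$ as a Gaussian codeword plus an independent shrunken copy of $x^*$. This explains the variance found in [16]. A uniform variable has no such decomposition for small $\varepsilon$, and we have to find the cheapest substitute. Codebooks that serve all *quadratic* distortions of a Gaussian source were recently studied in [10].

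## 3 Theoretical Results

Theorems 1–3 treat the box, and Theorems 4 and 5 treat log-concave priors. Sec. 3.1 outlines the arguments, and the appendices contain the full proofs. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

**Theorem 1 (Sufficient condition for the box).** *Let $\lambda=\lambda_d$ satisfy $(\log d)^4\le\log\lambda=o(d)$, and let $x^*$ be uniform in $[-1,1]^d$. Let all coordinates of $x_1,\dots,x_\lambda$ be independent Cauchy variables with median $0$ and scale $2\varepsilon^*/\pi$. For each $a\in(0,1)$ there is $d_0$ such that, for all $d\ge d_0$ and every Borel function $g$,*
$$\mathbb P\big[\mathcal G(g,(1-a)\varepsilon^*)\big]\ge1-2/d .$$

As in [16], the objective is defined on all of $\mathbb R^d$, and the samples may leave the box. If $g$ does not increase when a coordinate moves toward $0$, the samples can be clipped to the box without loss.

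The next theorem shows that points whose coordinates have comparable sizes cannot reach this gain.

**Theorem 2 (Necessary condition on the shape).** *Let $x^*$ be uniform in $[-1,1]^d$, and consider the convex function $g(v)=\|v\|^2+d^2(\|v\|_\infty-1)_+$. If all points of a design satisfy $\|x_i\|_1\ge\alpha\sqrt d\,\|x_i\|$, then for all $\varepsilon\in(0,1)$,*
$$\mathbb P[\mathcal G(g,\varepsilon)]\le e^{-d/72}+2\lambda\exp\big(-(\alpha\varepsilon)^{2/3}d/8\big).$$

Suppose that each $x_i$ is a multiple of a standard Gaussian vector, or of a uniform point of the box, with any dependence between the points. Then the hypothesis holds with $\alpha=1/2$, except with probability $C\lambda e^{-cd}$. For $\log\lambda=o(d)$, success with probability $1/2$ therefore forces $\varepsilon=O((\log(\lambda)/d)^{3/2})$, whatever the scaling.

**Theorem 3 (Upper bound on the gain for the box).** *Let $\lambda\to\infty$ with $\log\lambda=o(d)$, and let $x^*$ be uniform in $[-1,1]^d$. There is a separable convex function $g$, minimal at $0$ and depending only on $d$, such that for each $a>0$,*
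$$\sup_{\text{designs}}\mathbb P\big[\mathcal G(g,(1+a)\varepsilon^*)\big]\to0 .$$
*If $\log(\lambda)/\sqrt d\to\infty$, the same holds for a norm $g$ depending on $d,\lambda,a$.*

Thus the constant $2$ in (1) is exact. For other priors the gain can be much smaller. A centered prior is *isotropic* if its covariance is $I_d$, which can be arranged by a linear change of variables.

**Theorem 4 (Sufficient condition for log-concave priors).** *For each $\eta\in(0,1)$ there are $c_1,c_2,\lambda_0>0$ with the following property. Let $d\ge2$ and $\lambda_0\le\lambda\le e^d$, and let $x^*$ be isotropic and log-concave. Put*
$$\sigma=\frac{c_1}{\sqrt{\log d}}\,\frac{\log\lambda}{d},\qquad\varepsilon=\frac{c_2}{\sqrt{\log d}}\Big(\frac{\log\lambda}{d}\Big)^{3/2}.$$
*If the $x_i$ are independent with law $\mathcal N(0,\sigma^2I_d)$, then $\mathbb P[\mathcal G(g,\varepsilon)]\ge1-\eta$ for every Borel function $g$.*

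**Theorem 5 (Upper bound on the gain for log-concave priors).** *For every $d$ there are a symmetric convex body $K\subset\mathbb R^d$ and a norm $g$ such that, for $x^*$ uniform in $K$, every design and every $\varepsilon\in(0,1)$,*
$$\mathbb P[\mathcal G(g,\varepsilon)]\le\tfrac14+C\lambda\exp(-c\,\varepsilon^{2/3}d).$$

The last two results also have a geometric form.

**Corollary 1.** *Let $N(K,\varepsilon)$ be the least number of translates of $(1-\varepsilon)K$ that cover half the volume of $K$. For large $d$ and $C/d\le\varepsilon\le c/\sqrt{\log d}$, the supremum of $\log N(K,\varepsilon)$ over convex bodies in $\mathbb R^d$ lies between $c\,\varepsilon^{2/3}d$ and $C\varepsilon^{2/3}d\,(\log d)^{1/3}$.*

### 3.1 Proof Sketches

Both positive results couple $x^*$ with a second point $z$ of the same law, and consider the candidate $y=x^*-(1-\varepsilon)z$. It succeeds if $g((1-\varepsilon)z)\le g((1-\varepsilon)x^*)$. The logarithm of the required budget is essentially the relative entropy of $(x^*,y)$ with respect to independent sampling.

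For a log-concave prior, we add noise of size $\sigma$ and resample from the posterior. The pair $(x^*,z)$ is exchangeable, so the inequality holds at least half of the time. Up to a logarithm, the cost is $d(\sigma+\varepsilon^2/\sigma^2)$, whose minimum has order $\varepsilon^{2/3}d$. In Theorem 5, $K$ is chosen so that every translation pays both terms.

For the box, we weight Cauchy jumps by $h(z)=\sqrt{1-z^2}$, the mean exit time of the Cauchy process from $[-1,1]$ [9]. This moves mass inward at cost $\frac\varepsilon2\log\frac1\varepsilon$ per coordinate. The same function gives the hard objective in Theorem 3. The main difficulty is that this coupling is not exchangeable, so $g$ might increase along almost all of its moves. We embed it in an analytic family of contractions that contains a symmetric kernel, and carry a lower bound over from that kernel by the two-constants theorem. The underlying question is a form of same-set hitting [12].

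## 4 Conclusions and Future Work

For a box prior and $(\log d)^4\le\log\lambda=o(d)$, a rescaled Cauchy distribution achieves the best worst-case gain of any design, including the leading constant. Variance reduction alone does not achieve its order. Over all log-concave priors, variance reduction is nearly optimal, with a scaling different from that of the sphere function.

Theorem 1 does not cover budgets polynomial in $d$, or general objectives that can be evaluated only inside the box. A factor $\sqrt{\log d}$ separates Theorems 4 and 5. The error terms in Theorem 1 decay only logarithmically, so its value in moderate dimension remains to be tested experimentally.

## Appendix A: Notation and Relevant Tools

We write $R=\log\lambda$, $X=x^*$, $J=[-1,1]$ and $h(x)=\sqrt{(1-x^2)_+}$. Differential entropy is denoted by $\operatorname{Ent}$ and relative entropy by $D$. In the negative results we condition on the design, so its points may be treated as fixed.

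Let $A$ be the operator on $L^2(J)$ that multiplies $\cos(\pi k(x+1)/2)$ by $\pi k/2$, for $k\ge0$. All complex powers of $A$ are taken to vanish on constants.

**Property 1 (M. Riesz, Marcinkiewicz [24]).** For $1<p<\infty$, cosine polynomials satisfy $\|\phi'\|_p\le C_p\|A\phi\|_p$. For real $\tau$, $\|A^{i\tau}\|_{L^p\to L^p}\le C_p(1+|\tau|)$.

**Property 2 (Stein interpolation [22]).** Let $T_w$, $0\le\operatorname{Re}w\le1$, be a uniformly bounded, strongly continuous family of operators on $L^2(J)$, analytic in the open strip. Suppose its norm is at most $M(1+|\operatorname{Im}w|)^2$ on $L^{3/2}$ when $\operatorname{Re}w=0$, and on $L^3$ when $\operatorname{Re}w=1$. Then $\|T_{1/2}\|_{L^2\to L^2}\le CM$.

**Property 3 (Log-concave vectors).** If $X$ has a log-concave density $e^{-V}$ on $\mathbb R^d$, then $\mathbb EV(X)\le\inf V+d$ [5]. If $X$ is also isotropic, $d\ge2$ and $Z\sim\mathcal N(0,I_d)$, then the gauge of any convex neighborhood $K$ of $0$ satisfies
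$$\mathbb E\|Z\|_K\le C\sqrt{\log d}\;\mathbb E\|X\|_K.$$
This is the comparison of Bizeul and Klartag [4], combined with Letwin's third-moment bound; see [3, Theorem 1.2]. Using only [4, Theorem 1.5] would replace $\sqrt{\log d}$ by $\log d$ in Theorem 4.

**Lemma 1.** *Let the $x_i$ be independent with law $\nu$, and put $s(x)=\nu\{y:g(x-y)\le g((1-\varepsilon)x)\}$. Suppose that $\int_Es\,d\mu>\lambda^{\beta-1}$ for every set $E$ with $\mu(E)\ge\eta$. Then $\mathbb P[\mathcal G(g,\varepsilon)]\ge1-\eta-\exp(-\lambda^\beta)$.*

*Proof.* The set $\{s\le\lambda^{\beta-1}\}$ must have measure less than $\eta$. Outside it, all samples fail with probability $(1-s)^\lambda\le\exp(-\lambda^\beta)$. ∎

## Appendix B: Proof of Theorem 1 (Sufficient condition for the box)

Let $q_\gamma(y)=\gamma/(\pi(\gamma^2+y^2))$, abbreviated to $q$. For $x,z\in J$, put
$$t(x)=1-|x|,\qquad\omega(x)=1+t(x)/\gamma,\qquad\Delta=1+|x-z|/\gamma .$$
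Thus $q(x-z)\asymp\gamma^{-1}\Delta^{-2}$, where $\asymp$ means equality up to absolute constants. A kernel on $J\times J$ is *doubly stochastic* if it is nonnegative and integrates to $1$ in each variable.

### B.1 Reflected Cauchy jumps

Fold $\mathbb R$ onto $J$ by reflections in the odd integers. Let $z_n\in[2n-1,2n+1]$ be the preimages of $z$, and set $S_\gamma(x,z)=\sum_{n\in\mathbb Z}q(x-z_n)$. The cosines defining $A$ are invariant under folding, so $S_\gamma=e^{-\gamma A}$. This kernel is symmetric and doubly stochastic.

**Lemma 2.** *For $\gamma\le1/2$:*

1. $q(x-z)\le S_\gamma(x,z)\le7q(x-z)$;
2. $S_\gamma(x,z)-q(x-z)\le C\gamma^{-1}\omega(x)^{-1/2}\Delta^{-3/2}$;
3. $\frac12\iint S_\gamma(x,z)\log\frac{S_\gamma(x,z)}{q(x-z)}\,dz\,dx\le\frac7{3\pi}\gamma\log\frac1\gamma+C\gamma$.

*Proof.* For $n\ne0$ we have $|x-z_n|\ge\max\{|x-z|,\,t(x),\,2|n|-2\}$. Hence
$$\frac{S_\gamma(x,z)}{q(x-z)}\le3+2\sum_{m\ge1}\frac{4+\gamma^2}{4m^2}\le7 .$$
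Likewise, $S_\gamma-q\le C\gamma^{-1}\min\{\Delta^{-2},\omega(x)^{-2}\}$, which implies item 2.

For item 3, use $w\log w\le\frac73(w-1)$ on $[1,7]$. The integral $\int_J(S_\gamma-q)\,dz$ is the probability that a Cauchy jump from $x$ lands outside $J$. It is at most $\sum_\pm\min\{1,\gamma/(\pi(1\pm x))\}$, whose average over $J$ is $\frac\gamma\pi\log\frac1\gamma+O(\gamma)$. ∎

### B.2 Moving the uniform distribution inward

**Lemma 3.** *Let $0<\varepsilon\le1/4$, $b=1/(1-\varepsilon)$ and $\gamma=2(b-1)/\pi$. There is a doubly stochastic kernel $P$ such that:*

1. $P(x,z)\le C\gamma^{-1/2}q(bx-z)$;
2. $|P(x,z)-q(x-z)|\le C\gamma^{-1}\big(\Delta^{-3}+\omega(x)^{-1/2}\Delta^{-3/2}\big)$;
3. $\frac12\iint P(x,z)\log\frac{P(x,z)}{q(bx-z)}\,dz\,dx\le\frac\varepsilon2\log\frac1\gamma+C\varepsilon$.

*Proof.* For $|u|<1$, let $F(u)=\sqrt{1-(u+i\gamma)^2}$ be the principal root, and let $H=\operatorname{Re}F$. The Poisson integrals of the semicircle and arcsine laws are
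$$\int_Jq(u-z)h(z)\,dz=H(u)-\gamma,\qquad\int_J\frac{q(u-z)}{h(u)}\,du=\operatorname{Re}\frac1{F(z)}.\tag{3}$$
We also have
$$H\asymp\sqrt{\gamma\omega},\qquad0\le1-\frac hH\le C\omega^{-2},\qquad0\le1-h\operatorname{Re}\frac1F\le C\omega^{-2}.\tag{4}$$
The first estimate holds because $F^2$ has positive real part and $|F|^2\asymp t+\gamma$. For the others, write $F/h=\sqrt{1+\xi}$ with $\xi=(\gamma^2-2i\gamma u)/(1-u^2)$. As $\operatorname{Re}\xi\ge0$, both differences lie in $[0,1]$. For $\omega\ge10$, Taylor's formula bounds them by $C(\operatorname{Re}\xi+|\xi|^2)\le C\omega^{-2}$.

*Construction.* For $|u|<1$ and $z\in J$, define
$$p(u,z)=\frac{q(u-z)h(z)+\gamma/2}{H(u)},\qquad\rho(z)=b-\int_{-1}^1p(u,z)\,du .$$
By (3), $\int_Jp(u,z)\,dz=1$. So $\rho$ is even and has integral $2(b-1)$. Using (3) again, together with $\gamma\pi/2=b-1$, we get
$$\rho(z)=1-h(z)\operatorname{Re}\frac1{F(z)}+\int_J\Big(q(u-z)h(z)+\frac\gamma2\Big)\Big(\frac1{h(u)}-\frac1{H(u)}\Big)du\ \ge0.\tag{5}$$
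For $1\le|u|\le b$, set $p(u,z)=\rho(z)\mathbf 1_{\{uz>0\}}/(b-1)$. Now $p$ integrates to $1$ in $z\in J$ and to $b$ in $u\in[-b,b]$. Therefore $P(x,z)=p(bx,z)$ is doubly stochastic.

We claim that
$$\rho(z)\le C\omega(z)^{-3/2}.\tag{6}$$
The part of (5) outside the integral is covered by (4). Also by (4), $1/h-1/H\le Ct^{-1/2}\omega^{-2}$, and this function has integral $O(\sqrt\gamma)$. The integral in (5) splits into three parts.

- The term $\gamma/2$ contributes $O(\gamma^{3/2})=O(\omega(z)^{-3/2})$.
- If $\omega(z)\le3$ or $t(u)\le t(z)/2$, then $q(u-z)h(z)\le C\gamma^{-1/2}\omega(z)^{-3/2}$. These $u$ contribute $O(\omega(z)^{-3/2})$.
- For all other $u$, we have $h(z)(1/h(u)-1/H(u))\le C\omega(z)^{-2}$, and $q$ has integral at most $1$.

This proves (6). If $|u|\ge1$ and $uz>0$, then $|u-z|\le C\gamma\omega(z)$. Hence
$$p(u,z)\le C\gamma^{-1}\omega(z)^{-3/2}\mathbf 1_{\{uz>0\}}\le C\omega(z)^{1/2}q(u-z)\qquad(1\le|u|\le b).\tag{7}$$

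*Item 1.* For $|u|\ge1$, use (7). For $|u|<1$, use $H\ge c\sqrt\gamma$ and $q(u-z)\ge c\gamma$.

*Item 2.* Put $u=bx$, so that $|u-x|\le C\gamma$. If $|u|<1$, then $\omega(u)\asymp\omega(x)$ and $|q(u-z)-q(x-z)|\le C\gamma^{-1}\Delta^{-3}$. Moreover,
$$p(u,z)-q(u-z)=\frac{q(u-z)\,(h(z)-H(u))+\gamma/2}{H(u)} .$$
Here $|h(z)-H(u)|\le\sqrt{2|z-u|}+C\sqrt\gamma\le C\sqrt{\gamma\Delta}$. Since $\Delta\le3/\gamma$, the numerator is $O(\gamma^{-1/2}\Delta^{-3/2})$, and the claim follows from (4).

If $|u|\ge1$, then $\omega(x)\le C$, and $\Delta\le C\omega(z)$ whenever $xz>0$. By (7), both $P(x,z)$ and $q(x-z)$ are $O(\gamma^{-1}\Delta^{-3/2})$.

*Item 3.* The left side equals $\frac1{2b}\iint p\log(p/q)\,dz\,du$, with $q=q(u-z)$. Set $H(u)=\sqrt\gamma$ for $1\le|u|\le b$, and split
$$\log\frac pq=\log\frac{H(z)}{H(u)}+\log\frac{pH(u)}{qH(z)} .$$
The integral of the first term against $p$ is determined by the marginals. It equals
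$$(b-1)\Big(\int_J\log H+\log\frac1\gamma\Big)\le(b-1)\Big(\log\frac1\gamma+C\Big).$$
On $\{|u|\ge1\}$, which has mass $O(\gamma)$, the second term is at most $C$ by (7). On $\{|u|<1\}$, put $v=\gamma/(2qH(z))\le C/H(z)$. Then $pH(u)/(qH(z))\le1+v$, so
$$p\log\frac{pH(u)}{qH(z)}\le\frac{qH(z)}{H(u)}(1+v)\log(1+v)\le\frac{\gamma}{2h(u)}\Big(1+\log\Big(1+\frac C{h(z)}\Big)\Big).$$
This has integral $O(\gamma)$. Item 3 follows since $(b-1)/b=\varepsilon$. ∎

### B.3 An analytic family of contractions

**Lemma 4.** *Let $P$ and $\gamma$ be as in Lemma 3, let $B=P-S_\gamma$, and let $0<\gamma'\le1/2$. For every complex $\theta$ within distance $c\gamma'/\gamma$ of $[0,1]$, the operator*
$$K_\theta=S_{\gamma'}(S_\gamma+\theta B)S_{\gamma'}$$
*has norm at most $1$ on $L^2(J)$.*

*Proof.* Both $B$ and its adjoint $B^*$ annihilate constants. By Lemmas 2 and 3,
$$|B(x,z)|\le C\gamma^{-1}\Delta^{-3}+C\gamma\,t(x)^{-1/2}|x-z|^{-3/2}.$$
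Consequently, for $r>0$,
$$\int_{|z-x|\ge r}\big(|B(x,z)|+|B(z,x)|\big)dz\le T(x,r):=C(1+r/\gamma)^{-2}+C\gamma\,t(x)^{-1/2}r^{-1/2}.$$
Only the second term of $|B(z,x)|$ on $\{t(z)<t(x)/2\}$ needs comment. There $|z-x|\ge\max\{r,t(x)/2\}$, so $|z-x|^{-3/2}\le2t(x)^{-1}r^{-1/2}$, while $t(z)^{-1/2}$ has integral $O(t(x)^{1/2})$.

For smooth $\phi$ it follows that
$$|B\phi(x)|=\Big|\int B(x,z)(\phi(z)-\phi(x))\,dz\Big|\le\int_JT(x,|x-v|)\,|\phi'(v)|\,dv,$$
and the same bound holds for $B^*$. The first part of $T$ gives a convolution kernel of $L^1$ norm $O(\gamma)$. For the second, use $t(x)^{-1/2}\le\sum_\pm(1\pm x)^{-1/2}$. Each summand leads to the homogeneous kernel $t^{-1/2}|t-t'|^{-1/2}$ on a half-line. This kernel is bounded on $L^{3/2}$ because $\int_0^\infty|1-v|^{-1/2}v^{-2/3}dv<\infty$ [11, Theorem 319]. Thus
$$\|B\phi\|_{3/2}+\|B^*\phi\|_{3/2}\le C\gamma\|\phi'\|_{3/2}.$$

By Property 1 and duality, $BA^{-1}$ has norm $O(\gamma)$ on $L^{3/2}$, and $A^{-1}B$ has norm $O(\gamma)$ on $L^3$. Properties 1 and 2, applied to $T_w=A^{-w}BA^{w-1}$, give
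$$|\langle\phi,B\psi\rangle|\le C\gamma\,\|A^{1/2}\phi\|_2\,\|A^{1/2}\psi\|_2.\tag{8}$$

Write $\theta=\theta_0+\zeta$ with $\theta_0\in[0,1]$. The kernel $S_\gamma+\theta_0B$ is doubly stochastic, hence a contraction. For unit vectors $\phi_1,\phi_2$, put $\psi_j=S_{\gamma'}\phi_j$. By (8),
$$|\langle\phi_1,K_\theta\phi_2\rangle|\le\frac12\sum_{j=1,2}\Big(\|\psi_j\|_2^2+C\gamma|\zeta|\,\|A^{1/2}\psi_j\|_2^2\Big).$$
This is at most $1$ when $C\gamma|\zeta|\le2\gamma'$, because $S_{\gamma'}=e^{-\gamma'A}$ and $(1+2v)e^{-2v}\le1$. ∎

### B.4 Completion of the proof

Constants may now depend on $a$, and $d$ is large. No estimate depends on $g$. Take $\varepsilon=(1-a)\varepsilon^*$, let $b,\gamma$ be as in Lemma 3, and put
$$\gamma'=\frac{2a\varepsilon^*}{\pi(2-\varepsilon)},\qquad L=\log\frac1{\varepsilon^*}.$$
Then $\gamma$ and $\gamma'$ have order $\varepsilon^*$, and $\gamma\ge1/d$. Also, $L\to\infty$ and $d\varepsilon^*L/2=(1+o(1))R$. By Lemma 4, $K_\theta^{\otimes d}$ is a contraction of $L^2(\mu)$ on
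$$\Omega=\{\theta\in\mathbb C:\operatorname{dist}(\theta,[0,1])<r\},$$
where $r\in(0,1/2]$ does not depend on $d$.

*Step 1: a polynomial that counts good moves.* Since $\mu$ has no atoms, we can rank the points by the value of $g((1-\varepsilon)\,\cdot)$ and break ties. This gives a uniformly distributed map $U:J^d\to[0,1]$ such that $U(z)<U(x)$ implies $g((1-\varepsilon)z)\le g((1-\varepsilon)x)$. Fix a set $E$ with $\mu(E)\ge1/d$, and consider
$$\Phi(\theta)=\int_E\int_E\mathbf 1_{\{U(z)<U(x)\}}\,K_\theta^{\otimes d}(x,z)\,dz\,\mu(dx).$$
The operator $K_0=e^{-(\gamma+2\gamma')A}$ is symmetric, positive semidefinite, and fixes constants. Hence
$$\Phi(0)=\tfrac12\langle\mathbf 1_E,K_0^{\otimes d}\mathbf 1_E\rangle\ge\tfrac12\mu(E)^2\ge\frac1{2d^2}.$$

Next we show that $|\Phi|\le d^2$ on $\Omega$, by the usual dyadic bound for triangular truncation (cf. [14]). Group the pairs $(x,z)$ by the first binary digit, say the $m$-th, at which $U(x)$ and $U(z)$ differ. For each $m$ this gives $2^{m-1}$ product sets, whose sides have measure at most $2^{-m}$. By contractivity they contribute at most $1/2$ in total.

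The pairs that agree in the first $m_0=\lceil2d\log_2d\rceil$ digits have $\mu\otimes\mu$-measure $2^{-m_0}$. Since $|K_\theta(x,z)|\le C\gamma^{-3/2}\le d^2/2$, they contribute at most $d^{2d}2^{-m_0}\le1$. Thus $|\Phi|\le m_0/2+1\le d^2$.

*Step 2: passing from $\theta=0$ to $\theta$ near $1$.* Let $\Sigma=[1-d^{-2},1]$, and let $\chi(\theta)$ be the harmonic measure of $\Sigma$ in $\Omega\setminus\Sigma$. We claim that $\chi(0)\ge c/\log d$.

The Green function of the complement of $\Sigma$ with pole at infinity is $\Gamma(\theta)=\log(4d^2|\theta-1|)+o(1)$, uniformly for $|\theta-1|\ge r/2$. The maximum principle in the disc $|\theta-1|<r$ gives
$$\chi(1-r/2)\ge1-\frac{\Gamma(1-r/2)}{\min_{|\theta-1|=r}\Gamma(\theta)}\ge\frac c{\log d}.$$
Harnack's inequality along $[0,1-r/2]$ proves the claim.

Since $\log|\Phi|$ is subharmonic, the two-constants theorem [8] yields
$$\log\Phi(0)\le\chi(0)\log\max_\Sigma|\Phi|+(1-\chi(0))\log d^2.$$
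As $\Phi\ge0$ on $[0,1]$, we can fix $\theta\in\Sigma$ with
$$\Phi(\theta)\ge\exp(-C\log^2d).\tag{9}$$

*Step 3: change of measure.* Define two laws of a quadruple $(x,x',x'',z)\in\mathbb R^4$, each with $x$ uniform in $J$.

- Under $\mathsf P$, the three transitions are $S_{\gamma'}$, then $(1-\theta)S_\gamma+\theta P$, then $S_{\gamma'}$.
- Under $\mathsf Q$, the variables $x'-x$, $x''-bx'$ and $z-x''$ are Cauchy with scales $\gamma',\gamma,\gamma'$, independent of each other and of $x$.

Under $\mathsf Q$, the variable $y=x-(1-\varepsilon)z$ is independent of $x$. It is Cauchy with scale
$$\gamma'+(1-\varepsilon)(\gamma+\gamma')=2\varepsilon^*/\pi .$$
For the $d$-fold products, let $\mathcal E=\{x\in E,\ z\in E,\ U(z)<U(x)\}$. On this event, $g(x-y)\le g((1-\varepsilon)x)$. With $s$ as in Lemma 1, we therefore have
$$\mathsf P^{\otimes d}(\mathcal E)=\Phi(\theta),\qquad\mathsf Q^{\otimes d}(\mathcal E)\le\int_Es\,d\mu.\tag{10}$$

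Note that $S_\gamma(x,z)\le Cq(bx-z)$. By Lemmas 2 and 3, the density $w=d\mathsf P/d\mathsf Q$ is at most $C\gamma^{-1/2}\le d$. The chain rule, convexity of relative entropy and $1-\theta\le d^{-2}$ give
$$D:=D(\mathsf P\|\mathsf Q)\le\frac\varepsilon2L+\frac{14}{3\pi}\gamma'L+O(\varepsilon^*)=\frac{\varepsilon^*L}2\Big(1-a+\frac{28a}{3\pi^2}+o(1)\Big).$$
Since $28/(3\pi^2)<0.946$, we obtain $d\cdot D\le(1-a/20)R$.

Let $\tau=(\log d)^{-3/2}$. For $0\le w\le d$,
$$w^{1+\tau}-1-(1+\tau)(w-1)\le\tau(1+\tau)d^\tau\,(w\log w-w+1),$$
because both sides vanish to first order at $1$ and their second derivatives are ordered. As $d^\tau\to1$, this gives $\log\mathbb E_{\mathsf Q}w^{1+\tau}\le(1+o(1))\tau D$. By Hölder's inequality, (9) and (10),
$$\log\mathsf Q^{\otimes d}(\mathcal E)\ge\Big(1+\frac1\tau\Big)\log\Phi(\theta)-\frac d\tau\log\mathbb E_{\mathsf Q}w^{1+\tau}\ge-C(\log d)^{7/2}-\Big(1-\frac a{20}+o(1)\Big)R .$$
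Since $R\ge(\log d)^4$, we conclude that $\int_Es\,d\mu>\lambda^{a/30-1}$. Lemma 1 bounds the failure probability by $1/d+\exp(-\lambda^{a/30})\le2/d$. ∎

## Appendix C: Proof of Theorem 2 (Necessary condition on the shape)

By Hoeffding's inequality, $\|X\|^2\ge d/4$ except with probability $e^{-d/72}$. Suppose this holds, and that a point $y$ satisfies $g(X-y)\le g((1-\varepsilon)X)=(1-\varepsilon)^2\|X\|^2$. Then $y\ne0$, and
$$\|X-y\|_\infty\le1+\frac1d,\qquad\langle X,y\rangle\ge\frac\varepsilon2\|X\|^2\ge\frac{\varepsilon d}8 .$$
The first event has probability at most
$$\prod_j\Big(1+\frac1{2d}-\frac{|y_j|}2\Big)_+\le2e^{-\|y\|_1/2}\le2e^{-M_1},\qquad M_1=\frac{\alpha\sqrt d\,\|y\|}2 .$$
The second has probability at most $e^{-M_2}$ with $M_2=\varepsilon^2d^2/(128\|y\|^2)$, again by Hoeffding's inequality. Now
$$\max\{M_1,M_2\}\ge(M_1^2M_2)^{1/3}=(\alpha\varepsilon)^{2/3}d/8,$$
and a union bound over the design finishes the proof. ∎

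## Appendix D: Proof of Theorem 3 (Upper bound on the gain for the box)

We first show that
$$I(y):=\int_J\frac{h(x-y)}{h(x)}\,dx\le2\qquad(y\in\mathbb R).\tag{11}$$
The function $I$ is even, vanishes for $|y|\ge2$, and satisfies $I(0)=2$. It is absolutely continuous, since $h'$ and $1/h$ are integrable on $J$. For almost every $y\in(0,2)$,
$$I'(y)=\int_{y-1}^1\frac{(x-y)\,dx}{h(x-y)h(x)}=-\frac y2\int_{y-1}^1\frac{dx}{h(x-y)h(x)}\le0,$$
because the denominator is symmetric about $y/2$. This proves (11).

Let $\psi$ equal $-\log h$ where $h\ge1/d$, and extend it by its tangent lines on both sides. Then $\psi$ is even and convex, $\psi\le-\log h$, and $e^{-\psi}\le h+1/d$. Put
$$g(v)=\sum_j\psi(v_j),\qquad G(v)=-\sum_j\log h(v_j)\ge g(v).$$
By (11), $\mathbb E\,e^{G(X)-g(X-y)}\le(1+\frac\pi{2d})^d<5$ for every $y$. So, for every design,
$$\mathbb P\big[\min_ig(X-x_i)\le G(X)-(1+a/2)R\big]\le5\lambda^{-a/2}.\tag{12}$$

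Let $\varepsilon=(1+a)\varepsilon^*$ and $T=G(X)-G((1-\varepsilon)X)$. This is a sum of $d$ independent terms. Direct integration shows that each has mean
$$\frac{(2-\varepsilon)\log(2-\varepsilon)+\varepsilon\log(1/\varepsilon)}{2(1-\varepsilon)}-\log2=\frac\varepsilon2\log\frac1\varepsilon+O(\varepsilon).$$
Each term lies between $0$ and $\frac12\log(1+2\varepsilon/(1-|X_j|))$, so its second moment is $O(\varepsilon)$. Thus $\mathbb ET=(1+a+o(1))R$ and $\operatorname{Var}T=O(R)$. With probability tending to $1$, we have $T\ge(1+a/2)R$. On $\mathcal G(g,\varepsilon)$ we have $\min_ig(X-x_i)\le G(X)-T$, so (12) proves the first assertion.

For the second, use the norm whose unit ball is
$$K=\{v:g(v)\le\mathbb EG((1-\varepsilon)X)+aR/8\}.$$
Both $G(X)$ and $G((1-\varepsilon)X)$ have variance $O(d)=o(R^2)$. So, with probability tending to $1$, $(1-\varepsilon)X\in K$ and $G(X)\ge\mathbb EG(X)-aR/8$. A successful point then satisfies $X-x_i\in K$, whence $g(X-x_i)\le G(X)-\mathbb ET+aR/4$. Again (12) applies. ∎

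## Appendix E: Proof of Theorem 4 (Sufficient condition for log-concave priors)

*Step 1: small noise adds little entropy.* We adapt the convexity argument of Cover and Zhang [7]. Let $e^{-V}$ be the density of $X$, and let $K=\{V\le V(0)+d\}$. By convexity, $\|x\|_K\le1+(V(x)-\inf V)/d$. Property 3 gives $\mathbb E\|X\|_K\le2$. It follows that $\mathbb P[\|Z\|_K<m]\ge1/2$ for $m=C\sqrt{\log d}\ge1$.

Let $N$ have the law of $Z$ conditioned on this event, independently of $X$. Its relative entropy $D_N$ with respect to $\mathcal N(0,I_d)$ is at most $\log2$. For $\kappa>0$, put $W=X+\kappa N$. Since $N/m\in K$, and $V(0)\le\mathbb EV(X)=\operatorname{Ent}X$ by Jensen's inequality,
$$\operatorname{Ent}\frac W{1+\kappa m}\le\mathbb E\,V\Big(\frac{X+\kappa m\,(N/m)}{1+\kappa m}\Big)\le\operatorname{Ent}X+\kappa md .$$
The first inequality here is the nonnegativity of relative entropy. Therefore
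$$\operatorname{Ent}W-\operatorname{Ent}X\le2\kappa md.\tag{13}$$

*Step 2: the coupling.* As in the proximal sampler [15], let $(X',N')$ be a conditionally independent copy of $(X,N)$ given $W$. For $\varepsilon\le1/2$, set
$$N''=N'+\varepsilon X'/\kappa=(1-\varepsilon)N'+\varepsilon W/\kappa,\qquad Y=\kappa(N''-N).$$
Then $X-Y=(1-\varepsilon)X'$. Let $\mathsf P$ be the law of $(X,N,N'')$, and let $\mathsf Q=\mu\otimes\mathcal N(0,I_d)^{\otimes2}$. Under $\mathsf Q$, the vector $Y$ is independent of $X$ and has law $\mathcal N(0,2\kappa^2I_d)$.

Under $\mathsf P$, the law of $N''$ given $(X,N)$ depends only on $W$, and
$$\operatorname{Ent}(N''\mid W)=\operatorname{Ent}N+\operatorname{Ent}X-\operatorname{Ent}W+d\log(1-\varepsilon).$$
Since $X'$ is isotropic and independent of $N'$, we have $\mathbb E\|N''\|^2=\mathbb E\|N\|^2+\varepsilon^2d/\kappa^2$. The chain rule gives
$$D(\mathsf P\|\mathsf Q)=2D_N+\operatorname{Ent}W-\operatorname{Ent}X-d\log(1-\varepsilon)+\frac{\varepsilon^2d}{2\kappa^2}.$$
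Choose $\beta=\eta^2/100$, $\kappa=\beta R/(md)$, $\sigma=\sqrt2\,\kappa$ and $\varepsilon=\kappa\sqrt{\beta R/d}$. These have the form stated in the theorem. By (13) and $R\le d$,
$$D(\mathsf P\|\mathsf Q)\le2\log2+5\beta R.$$

*Step 3: conclusion.* Let $\mu(E)\ge\eta/2$ and $\mathcal E=\{X\in E,\ g(X-Y)\le g((1-\varepsilon)X)\}$. The pair $(X,X')$ is exchangeable, so
$$\mathsf P(\mathcal E)\ge\tfrac12\mathbb P[X\in E,\,X'\in E]=\tfrac12\mathbb E\big[\mathbb P[X\in E\mid W]^2\big]\ge\eta^2/8.$$
Data processing gives $D(\mathsf P\|\mathsf Q)\ge\mathsf P(\mathcal E)\log(1/\mathsf Q(\mathcal E))-\log2$. Hence, if $\lambda_0$ is large enough,
$$\log\frac1{\mathsf Q(\mathcal E)}\le\frac8{\eta^2}(3\log2+5\beta R)<\frac R2 .$$
Since $\mathsf Q(\mathcal E)=\int_Es\,d\mu$, Lemma 1 bounds the failure probability by $\eta/2+e^{-\sqrt\lambda}\le\eta$. ∎

## Appendix F: Proof of Theorem 5 (Upper bound on the gain for log-concave priors)

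By adjusting $C$, we may assume that $d$ is large. Kashin's theorem [13,1] provides unit vectors $a_1,\dots,a_{2d}$ with
$$\sum_k|\langle a_k,y\rangle|\ge c\sqrt d\,\|y\|\qquad(y\in\mathbb R^d).$$
We use them as facet normals, in the spirit of Ball's body with large shadows [2].

*The body.* Let
$$K(\mathbf b,r)=\{x:\|x\|\le r,\ |\langle a_k,x\rangle|\le b_k\text{ for all }k\}.$$
Choose $(\mathbf b,r)\in[0,\infty)^{2d+1}$ to maximize $\operatorname{vol}K(\mathbf b,r)\exp(-\sum_kb_k-r^2/2)$. The maximum exists because this function is continuous and vanishes at infinity. Put $K=K(\mathbf b,r)$. By maximality, for all $\mathbf b'\in\mathbb R^{2d}$ and $r'\ge0$,
$$\frac{\operatorname{vol}K(\mathbf b',r')}{\operatorname{vol}K}\le\exp\Big(\sum_k(b_k'-b_k)+\frac{r'^2-r^2}2\Big).\tag{14}$$
Stationarity under dilation gives $\sum_kb_k+r^2=d$.

By Šidák's inequality [21] and Gaussian concentration, $K(\mathbf 1,4\sqrt d)$ has standard Gaussian measure at least $0.68^{2d}-e^{-9d/2}\ge e^{-2d}$. Its volume is larger still. Maximality then gives $\operatorname{vol}K\ge e^{-12d}$, and therefore $r^2\ge cd$.

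*The norm.* Put $r_0^2=r^2-3$ and
$$g(v)=\max\Big\{\|v\|,\ r_0\max_k\frac{|\langle a_k,v\rangle|}{b_k}\Big\}.$$
By (14), $\mathbb P[\|X\|<r_0]\le e^{-3/2}<1/4$. Suppose that $\|X\|\ge r_0$, so that $g(X)=\|X\|\le r$. If $g(X-y)\le(1-\varepsilon)g(X)$, then $y\ne0$ and
$$X-y\in K\big(\tfrac r{r_0}\mathbf b,r\big),\qquad\langle X,y\rangle\ge\varepsilon r^2/4.\tag{15}$$

The first event implies $X-y/2\in K(\mathbf b',r)$, where $b_k'=\frac r{r_0}b_k-\frac12|\langle a_k,y\rangle|$. Since $(r/r_0-1)\sum_kb_k\le C$, inequality (14) bounds its probability by $C\exp(-c\sqrt d\,\|y\|)$.

For the second event, put $u=y/\|y\|$ and $\ell=\varepsilon r^2/(4\|y\|)$. The event is empty if $\ell>r$. Otherwise it implies $\|X-\ell u\|^2\le r^2-\ell^2$. By the Brunn–Minkowski inequality, the intersection of two symmetric convex sets has the largest volume when their centers agree. So its probability is at most
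$$\frac{\operatorname{vol}K(\mathbf b,\sqrt{r^2-\ell^2})}{\operatorname{vol}K}\le e^{-\ell^2/2}\le\exp(-c\,\varepsilon^2d^2/\|y\|^2).$$
As in Appendix C, the smaller of the two bounds is at most $C\exp(-c\,\varepsilon^{2/3}d)$. A union bound proves the theorem. ∎

*Proof of Corollary 1.* For the upper bound, put $K$ in isotropic position and apply Theorem 4 to its gauge, with $\eta=1/2$ and $\log\lambda$ of order $(\varepsilon\sqrt{\log d})^{2/3}d$. Some realization of the design then covers half of the volume.

For the lower bound, take the body constructed above. If $\|X\|\ge r_0$ and $X\in y+(1-\varepsilon)K$, then $2\langle X,y\rangle\ge\varepsilon r^2-3$. So (15) holds once $\varepsilon r^2\ge6$. Each translate therefore covers at most $C\exp(-c\,\varepsilon^{2/3}d)\operatorname{vol}K$ of the volume of $\{x\in K:\|x\|\ge r_0\}$, and the rest of $K$ has less than a quarter of the total volume. ∎
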